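# Limits of Repelling Paths by a Comparison of Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Caron, Greenberg, and Holder proved that every repelling path of a nonempty polytope converges to the analytic center of the set on which the product of the repelling slacks is largest. We give a short proof of this theorem, allowing lower dimensional polytopes, redundant constraints, and any nonempty set of repelling inequalities. The proof subtracts one first order condition from another, twice. The first subtraction shows that the repelling slacks converge, and the second gives a sign condition that excludes all cluster points but one. No multipliers, data perturbations, or limits of barrier values are needed. The same two steps show that the distance to the limit is $O(\mu^{-1/2})$, where $\mu$ is the repelling weight, and this exponent cannot be improved in general.

**Keywords:** analytic center, repelling path, central path, logarithmic barrier, polyhedral theory

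## 1 Introduction

In the 1980s, the work of Sonnevend [13] and Renegar [11] made the analytic center a basic tool of linear programming. Renegar's method gives extra weight to one inequality, an objective cut, in order to push the center toward optimality. Caron, Greenberg, and Holder [3] asked what happens when a whole set of inequalities receives an extra weight $\mu$. They called the resulting curve a *repelling path*. Their main result [3, Theorem 3.2] identifies its two ends. As $\mu\to0^+$ the path tends to the analytic center of the polytope, and as $\mu\to\infty$ it tends to the analytic center of the set where the product of the repelling slacks is largest.

With one repelling inequality, this is the convergence of the central path of a linear program [1, 9]; see [4] for a recent exposition. The usual proof in that case produces a strictly complementary solution, which need not exist when several inequalities repel. The proof in [3] instead establishes a continuity theorem for analytic centers under rank preserving changes of the data, using Moore–Penrose inverses and convergent Lagrange multipliers.

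A shorter route comes from convex programming, where the limits of barrier paths were studied by Auslender, Cominetti, and Haddou [2], McCormick and Witzgall [8], Monteiro and Zhou [10], and Iusem, Svaiter, and da Cruz Neto [7]. One first shows, in the manner of Fiacco and McCormick [5], that cluster points are optimal. One then displaces the path by the vector from a cluster point to the proposed limit, and passes to the limit in the barrier or its derivative. This is the simplest earlier argument we know, and we compare it with ours at the end of §3.

Our proof keeps that displacement vector but uses only the signs of the corresponding slack changes. The idea that orthogonality under a positive diagonal scaling forbids agreement of signs is taken from Stewart's work on scaled projections [14]. Our other ingredient is the familiar duality gap estimate $m/\mu$, with a quadratic term retained. What we contribute is the combination of these two ideas, which removes all limits of logarithms and reciprocals from the proof.

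Section 2 fixes notation and records the two first order conditions. Section 3 proves the theorem, and §4 derives the rate of convergence. For completeness, §5 recovers the conclusion of [3] that the limit is the prime analytic center when the repelling inequalities form a semi-prime representation. None of our proofs relies on a cited result.

## 2 Terms and Concepts

Throughout, $\mathcal P=\{x\in\mathbb R^n:Ux\le u\}$ is nonempty and bounded. As in [3], the system is separated into its implied equalities, $Ax=a$, and the remaining inequalities, $Bx\le b$, which are indexed by $M=\{1,\dots,m\}$. The *slack* of $x$ is $s(x)=b-Bx$. An index set used as a subscript selects components or rows, and norms are Euclidean.

Let $\mathcal A=\{x:Ax=a\}$. The *strict interior*, $\mathcal P^0=\{x\in\mathcal A:s(x)>0\}$, is nonempty and open in $\mathcal A$. Since $\mathcal P$ contains no line, the affine map $s$ is one-to-one on $\mathcal A$. Hence, points of $\mathcal P$ converge exactly when their slacks do.

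Fix a nonempty set $I\subseteq M$ of *repelling inequalities*. The *repelling path* is given, for $\mu\ge0$, by

$$\{x(\mu)\}=\operatorname{argmax}\left\{\mu\sum_{i\in I}\ln s_i(x)+\sum_{i\in M}\ln s_i(x):x\in\mathcal P^0\right\}.$$

To describe its ends, let $Q\subseteq\mathcal P$ be compact and convex, and let $K\subseteq M$ be such that $s_K>0$ at some point of $Q$. Put

$$C_K(Q)=\operatorname{argmax}\left\{\sum_{i\in K}\ln s_i(x):x\in Q,\ s_K(x)>0\right\}.$$

This set is nonempty and compact, because it is where the continuous function $\prod_{i\in K}s_i$ is largest on $Q$. By strict concavity of the logarithm, it is convex and $s_K$ is constant on it. The same reasoning shows that $x(\mu)$ is well defined. We need three instances.

- The *analytic center* of $\mathcal P$ is the single point $x^*$ of $C_M(\mathcal P)$.
- The *optimal set* of the repelling inequalities is $P^I=C_I(\mathcal P)$.
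- Let $J$ consist of the indices $j\notin I$ for which $s_j$ is not identically zero on $P^I$. Averaging gives a point of $P^I$ with $s_J>0$. The *analytic center of $P^I$* is the point $\hat x$ of $C_J(P^I)$. It is unique because every slack outside $J$ is constant on $P^I$.

These are the objects of [3, Lemma 3.6 and Theorem 3.2]. Writing $\hat s=s(\hat x)$, we have $P^I=\{x\in\mathcal P:s_I(x)=\hat s_I\}$.

Both first order conditions concern a difference $d=s(y)-s(z)$, where $y,z\in\mathcal P$. First, $x(\mu)+\tau(y-z)$ lies in $\mathcal P^0$ for small $|\tau|$, so the derivative of the path's objective along this line vanishes at $\tau=0$:

$$\mu\sum_{i\in I}\frac{d_i}{s_i(x(\mu))}+\sum_{i\in M}\frac{d_i}{s_i(x(\mu))}=0. \tag{1}$$

Second, if $y\in C_K(Q)$ and $z\in Q$, then moving from $y$ toward $z$ cannot increase $\sum_{i\in K}\ln s_i$. The one-sided derivative gives

$$\sum_{i\in K}\frac{d_i}{s_i(y)}\ge0. \tag{2}$$

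## 3 Limiting Properties of Repelling Paths

An example shows what a proof must accommodate. Represent the unit square, with one redundant inequality, by the slacks

$$s(x)=(x_1,\ x_2,\ 1-x_1,\ 1-x_2,\ 1+x_1),$$

and let $I=\{3,5\}$. The path maximizes $(\mu+1)\ln(1-x_1^2)+\ln x_1+\ln x_2+\ln(1-x_2)$, so

$$x(\mu)=\left(\frac1{\sqrt{2\mu+3}},\ \frac12\right).$$

Here $P^I$ is the edge $x_1=0$, $J=\{2,4\}$, and $\hat x=(0,\frac12)$. The term $\ln x_1$ diverges along the path. Moreover, in the problem defining $P^I$, the constraint $x_1\ge0$ is active with multiplier zero, so strict complementarity fails.

Our first lemma controls the repelling slacks when $\mu$ is large, and all slacks when $\mu$ is small. Let $R$ be an upper bound for every slack on $\mathcal P$.

**Lemma 3.1** *For every $\mu>0$,*

$$\|s_I(x(\mu))-\hat s_I\|^2\le\frac{mR^2}{\mu}\qquad\text{and}\qquad\|s(x(\mu))-s(x^*)\|^2\le mR^2\mu.$$

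**Proof:** Let $(y,K)$ be $(\hat x,I)$ or $(x^*,M)$, so that $y\in C_K(\mathcal P)$. Put $s=s(x(\mu))$, $t=s(y)$, and $d=t-s$. By (2),

$$\frac{\|d_K\|^2}{R^2}\le\sum_{i\in K}\frac{d_i^2}{s_it_i}=\sum_{i\in K}\frac{d_i}{s_i}-\sum_{i\in K}\frac{d_i}{t_i}\le\sum_{i\in K}\frac{d_i}{s_i}.$$

Since $d_i/s_i=t_i/s_i-1\ge-1$ for all $i$, each of the two sums in (1) is at least $-m$. Hence, (1) bounds the sum over $I$ above by $m/\mu$, and the sum over $M$ above by $m\mu$. ■

The second lemma separates the path from every point $z$ of $P^I$ other than $\hat x$. It says that the path never lies strictly on the same side of $\hat x$ as $z$ in all the slacks that distinguish these two points.

**Lemma 3.2** *Let $z\in P^I$ with $z\ne\hat x$, and put $d=\hat s-s(z)$. For every $\mu\ge0$, there is an index $j$ such that*

$$d_j\ne0\qquad\text{and}\qquad d_j\bigl(\hat s_j-s_j(x(\mu))\bigr)\le0.$$

**Proof:** Put $s=s(x(\mu))$. The vector $d$ is nonzero and vanishes outside $J$, so (1) reads $\sum_{j\in J}d_j/s_j=0$. Subtracting (2), applied to $\hat x\in C_J(P^I)$, gives

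$$\sum_{j\in J}\frac{d_j(\hat s_j-s_j)}{s_j\hat s_j}=\sum_{j\in J}\frac{d_j}{s_j}-\sum_{j\in J}\frac{d_j}{\hat s_j}\le0.$$

So the terms with $d_j\neq0$ cannot all be positive. ■

The theorem of Caron, Greenberg, and Holder now follows.

**Theorem 3.1** *For every representation of a nonempty polytope, and every nonempty set $I\subseteq M$,*

$$\lim_{\mu\to\infty}x(\mu)=\hat x\qquad\text{and}\qquad\lim_{\mu\to0^+}x(\mu)=x^*.$$

**Proof:** The second limit is immediate from Lemma 3.1. For the first, suppose $x(\mu^k)\to z$ with $\mu^k\to\infty$, and put $d=\hat s-s(z)$. Lemma 3.1 gives $d_I=0$, so $z\in P^I$. The products $d_j(\hat s_j-s_j(x(\mu^k)))$ tend to $d_j^2$, so for large $k$ they are positive for all $j$ with $d_j\ne0$. By Lemma 3.2, $z=\hat x$. Since $\mathcal P$ is compact and $\hat x$ is the only cluster point, the path converges to $\hat x$. ■

To make the comparison with earlier work concrete, we specialize the convex programming argument of §1 to a repelling path. (This outline is ours; the cited papers have their own hypotheses and variants.) Given $x(\mu^k)\to z$, it has four steps.

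1. Compare the objective at $x(\mu^k)$ with its value at a fixed point of $\mathcal P^0$, divide by $\mu^k$, bound the barrier above, and let $k\to\infty$.
2. Let that fixed point approach $P^I$, and conclude that $z\in P^I$.
3. Check that $x(\mu^k)+\hat x-z$ is strictly feasible for large $k$, compare objective values again, and cancel the terms outside $J$.
4. Let $k\to\infty$ in the remaining logarithms, deduce that $s_J(z)>0$, and identify $z$ through the uniqueness of $\hat x$.

Lemma 3.1 replaces the iterated limit of steps 1 and 2 by one inequality, which also settles the end $\mu\to0^+$. Lemma 3.2 replaces steps 3 and 4 by a statement about a single value of $\mu$. There is no displaced sequence to keep feasible, and we never have to ask which slacks of $z$ are positive. The earlier argument applies to more general objectives. Ours uses the special form of the problem, and in return both lemmas hold along the whole path.

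## 4 The Rate of Approach

Lemma 3.2 also implies that the error in the repelling slacks controls the entire error. The constant below is akin to the bound on scaled projections due to Dikin (see [16]), Stewart [14], and Todd [15].

**Theorem 4.1** *In the setting of Theorem 3.1, there is a constant $\kappa$, depending only on $A$, $B$, and $I$, such that for all $\mu>0$,*

$$\|x(\mu)-\hat x\|\le\kappa\,\|s_I(x(\mu))-\hat s_I\|\le\kappa R\sqrt{m/\mu}.$$

**Proof:** For each $\varepsilon\in\{-1,0,1\}^m$, define the closed cone

$$H_\varepsilon=\{h:Ah=0,\ \operatorname{sign}(B_ih)\in\{0,\varepsilon_i\}\text{ for all }i\in M\}.$$

Call $\varepsilon$ *admissible* if $B_Ih\ne0$ for every nonzero $h\in H_\varepsilon$. The unit vectors of each cone form a compact set, and there are finitely many cones. Hence, one constant $\kappa$ gives $\|h\|\le\kappa\|B_Ih\|$ on $H_\varepsilon$ for all admissible $\varepsilon$.

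Fix $\mu$, and let $\varepsilon$ be the sign vector of $\hat s-s(x(\mu))=B(x(\mu)-\hat x)$. Then $x(\mu)-\hat x\in H_\varepsilon$, so the first inequality follows once $\varepsilon$ is shown to be admissible.

Suppose that $h\in H_\varepsilon$ is nonzero and $B_Ih=0$. Let $z=\hat x+\tau h$. For small $\tau>0$, each $s_i(z)=\hat s_i-\tau B_ih$ lies between $\hat s_i$ and $s_i(x(\mu))$, so $z\in\mathcal P$. Since $s_I(z)=\hat s_I$, we have $z\in P^I\setminus\{\hat x\}$. However, every nonzero component of $\hat s-s(z)=\tau Bh$ has the sign of the corresponding component of $\hat s-s(x(\mu))$, contradicting Lemma 3.2.

The second inequality follows from Lemma 3.1. ■

In the example of §3, $\|x(\mu)-\hat x\|=(2\mu+3)^{-1/2}$, so the exponent is best possible. Square root behavior of barrier paths is a familiar effect of the failure of strict complementarity; see, for example, Wright and Orban [17].

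## 5 The Prime Analytic Center

A representation is *semi-prime* if deleting any row of $Bx\le b$ from the system $Ax=a$, $Bx\le b$ enlarges the solution set. The next two results are Theorem 5.2 and Corollary 5.2.1 of [3]. We obtain them from the classical correspondence between facets and irredundant inequalities [12, Chapter 8], argued directly in the affine hull.

**Theorem 5.1** *All semi-prime representations of a nonempty polytope have the same analytic center.*

**Proof:** Let $s$ and $s'$ be the slack maps of two such representations. Since $\mathcal P^0$ is nonempty and open in $\mathcal A$, the set $\mathcal A$ is the affine hull of $\mathcal P$, and so is common to both. We regard all slacks as functions on $\mathcal A$.

Fix $i$. There is $y\in\mathcal A$ with $s_i(y)<0$ and $s_j(y)\ge0$ for $j\ne i$. The segment from a point of $\mathcal P^0$ to $y$ contains a point $v$ with $s_i(v)=0$ and $s_j(v)>0$ for $j\ne i$. Near $v$, the polytope coincides with the half-space $\{x\in\mathcal A:s_i(x)\ge0\}$. In particular, $v$ is on the relative boundary of $\mathcal P$, so $s'_k(v)=0$ for some $k$. The affine function $s'_k$ is not identically zero, vanishes at $v$, and is nonnegative on that half-space near $v$. It is therefore a positive multiple of $s_i$.

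Symmetrically, each component of $s'$ is a positive multiple of a component of $s$. Within either representation, no slack is a positive multiple of another, since it would then be redundant. Thus $s$ and $s'$ agree up to order and positive factors, and their logarithmic barriers differ by a constant. ■

The common point is the *prime analytic center*, $x(\mathcal P)$.

**Corollary 5.1.1** *If $I$ is nonempty and $Ax=a$, $B_Ix\le b_I$ is a semi-prime representation of $\mathcal P$, then $x(\mu)\to x(\mathcal P)$ as $\mu\to\infty$, with error $O(\mu^{-1/2})$.*

**Proof:** The problem defining $P^I$ is the analytic center problem for this semi-prime representation. Hence $P^I=\{x(\mathcal P)\}$, and Theorem 4.1 applies. ■

## 6 Avenues for Further Research

The two lemmas suggest the following questions.

1. Continuity of centers with respect to the data, a separate subject of [3], is neither used nor reproved here. Can a comparison of signs simplify that analysis when the matrix $U$ varies?

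2. In semidefinite programming, the central path need not converge to the analytic center of the optimal set [6], so the argument cannot carry over unchanged. Which nonpolyhedral constraints admit a substitute for Lemma 3.2?
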